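# SHARP ALMOST EVERYWHERE RATES OF WRAPPED CAUCHY KERNEL DENSITY ESTIMATION ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the wrapped Cauchy (WC) kernel density estimator can converge at almost every point. For every non-uniform density $f$ and every deterministic bandwidth sequence tending to zero, the mean squared error (MSE) fails to be $O(n^{-1}\log\log n)$ at almost every point where $f>0$. This bound is sharp: if $a_n$ is nondecreasing and $a_n/\log\log n$ is unbounded, one bandwidth sequence gives MSE $o(a_n/n)$ almost everywhere for a dense set of continuous densities. The corresponding threshold for the von Mises (VM) kernel is the larger order $n^{-1}\sqrt{\log n}$. For bandwidths $cn^{-\alpha}$, asymptotic normality holds almost everywhere for all $1/5\le\alpha<1$ on a dense set of Hölder densities. For $\alpha<1/5$ it fails almost everywhere on $\{f>0\}$ for every non-uniform density.

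*Key Words and Phrases:* Circular data, Wrapped Cauchy kernel, Lower bound, Asymptotic normality, Superefficiency, Poisson integral.

## 1. Introduction

A circular observation, such as a compass bearing or a time of day, is a point of $\mathbb T=\mathbb R/2\pi\mathbb Z$. Kernel estimators of its density were studied by Hall et al. (1987). Di Marzio et al. (2011) treated a class of kernels containing both the von Mises (VM) kernel and the wrapped Cauchy (WC) kernel.

Tsuruta and Sagae (2017) separated these two kernels. For twice continuously differentiable densities they obtained the mean integrated squared error (MISE) rate $n^{-2/3}$ for the WC kernel, against $n^{-4/5}$ for the VM kernel. They derived asymptotic normality for bandwidths $cn^{-\alpha}$ with $\alpha>1/3$, and reported simulations in which the WC kernel was the better one. The rate $n^{-2/3}$ also appears in Tenreiro (2022) and Ameijeiras-Alonso (2024). Faster rates have come from changing the estimator, for example to the flat-top kernels of Tsuruta (2026).

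We keep the estimator and ask how far its pointwise theory can be improved. At a single point, the bias of a kernel estimator may vanish for a special fixed bandwidth (Hazelton (1998), Sain and Scott (2002)). We therefore ask for rates that hold on a set of positive measure, with a common deterministic bandwidth tending to zero.

For non-uniform densities, at points where the density is positive, we show that the threshold for the mean squared error (MSE) is exactly $n^{-1}\log\log n$. For the VM kernel it is $n^{-1}\sqrt{\log n}$, so this criterion reverses the ranking by MISE. For power-law bandwidths, the best MSE order of the WC kernel is $n^{-4/5}$, and the smallest exponent permitting asymptotic normality is $\alpha=1/5$. The lower bounds assume no smoothness. The matching examples are specially constructed densities. They exhibit superefficiency (compare Brown et al. (1997)) and do not improve any minimax rate.

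The WC estimator is a Poisson integral (Chaubey (2016)), so the closest earlier results belong to analysis. Classical saturation theorems say that a bias $o(h)$, in norm or at every point, forces a continuous function to be constant (Butzer and Nessel (1971), Berens (1972)). We show that the almost everywhere limit occurs at $h^2$ instead, and that there is no polynomial limit along sparse bandwidths. Analytic functions with prescribed radial limits were constructed by Lusin and Privalov (1925), Bagemihl and Seidel (1954), and Kahane and Katznelson (1971), and our use of Runge's theorem follows this tradition. Borichev et al. (2009) restricted the radial decay of analytic functions of polynomial growth. We also borrow, from Menshov's correction theorem, the idea of placing a correction on a thin periodic set. To our knowledge, the thresholds below are new.

## 2. Pointwise properties of circular kernel density estimators

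We write $|E|$ for Lebesgue measure, $\|\cdot\|$ for the supremum norm, and $c_k(g)=(2\pi)^{-1}\int g(x)e^{-ikx}dx$. The letters $c,C$ denote positive constants that may change. A set of densities is called *dense* if it is dense among the continuous densities in the norm $\|\cdot\|$.

### 2.1. Definition

**Definition 1** *(Kernels and estimators)*

For $h>0$ and $\kappa>0$, the WC and VM kernels are

$$P_h(\theta)=\frac1{2\pi}\sum_{k\in\mathbb Z}e^{-h|k|}e^{ik\theta},\qquad K_\kappa(\theta)=\frac{e^{\kappa\cos\theta}}{2\pi I_0(\kappa)}.$$

Given independent observations $\Theta_1,\dots,\Theta_n$ with density $f$, and deterministic sequences $h_n$ and $\kappa_n$, put

$$\hat f_{\rm WC}(\theta)=\frac1n\sum_{i=1}^nP_{h_n}(\theta-\Theta_i),\qquad \hat f_{\rm VM}(\theta)=\frac1n\sum_{i=1}^nK_{\kappa_n}(\theta-\Theta_i).$$

Their mean squared errors at $\theta$ are $\mathrm{MSE}_{\rm WC}(\theta)$ and $\mathrm{MSE}_{\rm VM}(\theta)$. We write $P_hf$ and $K_\kappa f$ for convolutions, and $b_h=P_hf-f$ for the WC bias.

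The usual WC concentration parameter is $\rho=e^{-h}$. The bandwidth of Tsuruta and Sagae (2017) is $1-\rho^2\sim2h$.

**Definition 2** *(Regular bandwidth)*

A sequence $h_n$ is *regular with exponent* $\alpha\in(0,1)$ if $n^\alpha h_n$ has a positive finite limit and $h_{n+1}/h_n=1+O(1/n)$.

Both $h_n=cn^{-\alpha}$ and $1-\rho_n^2=cn^{-\alpha}$ give regular sequences.

### 2.2. Theoretical properties

Let $L(f)$ be the set of Lebesgue points of $f$ at which $f>0$. It contains almost every point of $\{f>0\}$.

**Proposition 1** *(Variance and normality)*

*Let $\theta\in L(f)$, $h_n\to0$ and $\kappa_n\to\infty$. Then*

$$\mathrm{Var}[\hat f_{\rm WC}(\theta)]\sim\frac{f(\theta)}{2\pi nh_n},\qquad \mathrm{Var}[\hat f_{\rm VM}(\theta)]\sim\frac{f(\theta)\kappa_n^{1/2}}{2\sqrt\pi\,n}.\tag{1}$$

*If also $nh_n\to\infty$, then*

$$\sqrt{nh_n}\,[\hat f_{\rm WC}(\theta)-f(\theta)]\xrightarrow{d}N(0,f(\theta)/(2\pi))\tag{2}$$

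*holds if and only if $\sqrt{nh_n}\,b_{h_n}(\theta)\to0$.*

This is standard. The kernels and their normalized squares are mixtures of uniform densities on centred arcs, and they concentrate at zero. Their convolutions with $f$ therefore converge at Lebesgue points. Now use $\int P_h^2=\coth(h)/(2\pi)$ and $\int K_\kappa^2\sim\kappa^{1/2}/(2\sqrt\pi)$. Lindeberg's condition follows from $P_h=O(1/h)$.

Let $f$ be non-uniform. By Parseval's identity the WC estimator has integrated squared bias at least $c\min(h,1)^2$, and integrated variance at least $c/(nh)$ for $h\le1$. So the MISE rate $n^{-2/3}$ cannot be improved.

Let $\Lambda$ multiply the $k$th Fourier coefficient by $|k|$. If $f\in C^2$, then $b_h=-h\Lambda f+o(h)$ uniformly. The leading term involves $\Lambda f$ rather than the $f''$ of Tsuruta and Sagae (2017), which does not affect their orders; see also Ameijeiras-Alonso (2024, Section 5.2). Since $\int f\Lambda f>0$, their condition $\alpha>1/3$ is necessary for (2) to hold almost everywhere on $L(f)$ when $f\in C^2$. An improvement almost everywhere must thus come from rougher densities.

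## 3. Limits of the wrapped Cauchy kernel

**Theorem 1** *(Lower bound for the MSE)*

*Let $f$ be any non-uniform density and let $h_n\to0$. For almost every $\theta\in L(f)$,*

$$\limsup_{n\to\infty}\frac{n\,\mathrm{MSE}_{\rm WC}(\theta)}{\log\log n}=\infty .$$

The proof is in Appendix-A.

**Theorem 2** *(Attainment of the bound)*

*Let $a_n>0$ be nondecreasing with $\limsup a_n/\log\log n=\infty$. There are a nonincreasing sequence $h_n\to0$ and a dense set $\mathcal D$ of positive, continuous, non-uniform densities with the following property. For every $f\in\mathcal D$ and almost every $\theta$, the normal limit (2) holds and*

$$\mathrm{MSE}_{\rm WC}(\theta)=o(a_n/n).$$

The proof is in Appendix-B. The sequence $h_n$ is the same for all $f\in\mathcal D$ and all $\theta$.

For nondecreasing $a_n$, the two theorems give an exact criterion. The order $O(a_n/n)$ is attainable on a subset of $L(f)$ of positive measure, for some non-uniform $f$ and some $h_n\to0$, if and only if $a_n/\log\log n$ is unbounded. In that case it is attainable almost everywhere.

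The sequence in Theorem 2 is constant over long ranges of $n$. Regular bandwidths have a different limit.

**Theorem 3** *(Range of asymptotic normality)*

*(i) Let $f$ be any non-uniform density. At almost every $\theta\in L(f)$, no regular sequence with exponent $\alpha<1/5$ satisfies (2), and no regular sequence gives $\mathrm{MSE}_{\rm WC}(\theta)=o(n^{-4/5})$.*

*(ii) There is a dense set of positive non-uniform densities, Hölder continuous of every order below one, each of which satisfies*

$$b_h(\theta)=o(h^2),\quad h\to0,\qquad\text{for almost every }\theta .$$

*At these points (2) holds for every regular sequence with $1/5\le\alpha<1$, and $\alpha=1/5$ gives $\mathrm{MSE}_{\rm WC}(\theta)=O(n^{-4/5})$.*

The two parts are proved in Appendix-C and Appendix-D. The null set in (i) does not depend on the sequence, so (i) also covers constants and exponents chosen separately at each point.

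## 4. Comparison with the von Mises kernel

**Theorem 4** *(Limit of the VM kernel)*

*Let $f$ be any non-uniform density and let $\kappa_n\to\infty$. For almost every $\theta\in L(f)$,*

$$\limsup_{n\to\infty}\frac{n\,\mathrm{MSE}_{\rm VM}(\theta)}{\sqrt{\log n}}>0 .$$

*If $f$ is a positive constant on an arc, then some $\kappa_n\to\infty$ gives $\mathrm{MSE}_{\rm VM}(\theta)=O(n^{-1}\sqrt{\log n})$ on a smaller arc.*

The next theorem compares the kernels at the same density. The WC kernel can win by almost a factor $n^{1/5}$ along a subsequence. With regular bandwidths, it cannot have the better exponent on a set of positive measure.

**Theorem 5** *(Comparison at one density)*

*(i) The set $\mathcal D$ in Theorem 2 can be chosen so that, for every $f\in\mathcal D$, every sequence $\kappa_n>0$ and almost every $\theta$,*

$$\mathrm{MSE}_{\rm VM}(\theta)\ge n^{-4/5}/\log n\quad\text{for infinitely many }n .$$

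*(ii) Let $f$ be any density. At almost every $\theta\in L(f)$ the following holds. If a regular sequence $h_n$ gives $\mathrm{MSE}_{\rm WC}(\theta)=O(n^{-\beta})$ with $\beta>0$, then $\kappa_n=h_n^{-2}$ gives $\mathrm{MSE}_{\rm VM}(\theta)=O(n^{-\beta'})$ for every $\beta'<\beta$.*

Theorem 5(i) is proved in Appendix-B. Theorems 4 and 5(ii) are proved in Appendix-E.

## 5. Conclusion

The MISE rate $n^{-2/3}$ of the WC estimator cannot be improved for any non-uniform density, but its pointwise rate can be improved almost everywhere for a dense set of densities. On subsets of $\{f>0\}$ of positive measure, the limit for non-uniform $f$ is $n^{-4/5}$ with regular bandwidths. With arbitrary deterministic bandwidths tending to zero, the threshold is $n^{-1}\log\log n$, which lies below that of the VM kernel.

The convergence in our examples is not uniform in the point or in the density, and the examples do not yield a practical bandwidth selector. Data-dependent bandwidths are not covered.

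## 6. Appendix

We use Runge's theorem and two other classical facts.

*Two-constant theorem* (Ransford (1995, Section 4.3)). Let $D$ be holomorphic in a strip and continuous on its closure. Suppose $|D|\le M$, and $|D|\le\varepsilon\le M$ on a closed subset $E$ of the boundary. Then $|D(z)|\le M(\varepsilon/M)^{w(z)}$, where $w(z)$ is the harmonic measure of $E$ at $z$.

*Uniqueness theorem* (Lusin and Privalov (1925)). A holomorphic function in the unit disc with nontangential limit zero on a set of positive measure is identically zero.

Subsets of $\mathbb T$ are identified with periodic subsets of $\mathbb R$. For every density $f$, the Fourier series extends $P_yf$ holomorphically to $|\mathrm{Im}\,z|<y$ and gives

$$|P_yf(z)|\le C/r\qquad(|\mathrm{Im}\,z|\le r\le1,\ \ y\ge2r).\tag{3}$$

### 6.1. Appendix-A

**Lemma 1** *(Propagation of smallness)*

*Let $D$ be holomorphic near the strip $|\mathrm{Im}\,z|\le r$, with $|D|\le M$ on the strip and $|D|\le\varepsilon\le M$ on a closed set $E\subset\mathbb R$. For real $x$ we have $|D(x)|\le M(\varepsilon/M)^\omega$ in each of the following cases.*

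*(a) $|E\cap[x_0-r,x_0+r]|\ge r$ and $\omega=ce^{-\pi|x-x_0|/r}$, where $c$ is absolute.*

*(b) $|[x-r,x+r]\setminus E|\le\eta r$ and $\omega=1-\delta$, where $\delta\in(0,1)$ is arbitrary and $\eta>0$ depends only on $\delta$.*

PROOF. Normalize to $r=1$ and $x=0$. In the strip $0<\mathrm{Im}\,z<1$, the harmonic measure of $E$ at $s+it$ is

$$w(s,t)=\int_E\frac{\sin\pi t}{2\{\cosh\pi(v-s)-\cos\pi t\}}\,dv .$$

It equals $1-t$ when $E=\mathbb R$. Apply the two-constant theorem above and below the real axis, and then the sub-mean inequality for $\log|D|$ on $|z|=\tau\le1/2$. This gives the bound with $\omega$ equal to the average of $w(\tau\cos\phi,\tau|\sin\phi|)$ over $\phi$.

For (a), take $\tau=1/2$. The denominator is at most $Ce^{\pi|x_0|}$ when $|v-x_0|\le1$.

For (b), note that $w\ge1-Ct$ on this circle when $E=[-1,1]$. Fix $\tau$ so that the average for this set exceeds $1-\delta/2$. The averaged integrand is integrable in $v$, so removing a set of sufficiently small measure costs at most $\delta/2$. □

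PROOF OF THEOREM 1. Suppose the assertion is false. Then there is a closed set $E\subset L(f)$ with $|E|>0$ on which $\mathrm{MSE}_{\rm WC}\le Cn^{-1}\log\log n$ for all $n\ge n_0$. Applying (1) at one point of $E$ gives $h_n\ge c/\log\log n$ for large $n$.

Put $y_j=h_{2^j}$. For some $c_1\in(0,1)$ and all large $j$,

$$y_j,\ y_{j+1}\ge2r_j,\quad\text{where } r_j=c_1/\log j,\qquad\text{and}\qquad |b_{y_j}|\le2^{-j/3}\ \text{ on }E .$$

Let $D_j=P_{y_j}f-P_{y_{j+1}}f$. By (3), $|D_j|\le C\log j$ on $|\mathrm{Im}\,z|\le r_j$, while $|D_j|\le2^{1-j/3}$ on $E$.

Take a density point $x_0$ of $E$, and let $U=\{x:|x-x_0|<c_1/(2\pi)\}$. For large $j$, Lemma 1(a) applies on $U$ with $\omega\ge cj^{-1/2}$. Hence $\sup_U|D_j|\le e^{-c\sqrt j}$ for large $j$. Since $P_{y_j}f\to f$ in $L^1$, summation gives

$$\int_U|P_{y_j}f-f|\le C\sum_{i\ge j}e^{-c\sqrt i}=o(y_j^2).\tag{4}$$

For smooth $\varphi$ with compact support in $U$,

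$$\int\varphi\,(P_yf-f)=\int f\,(P_y\varphi-\varphi)=-y\int f\Lambda\varphi-\frac{y^2}2\int f\varphi''+O(y^3).$$

By (4), both integrals on the right vanish. Thus $\Lambda f=0$ and $f''=0$ on $U$ as distributions. It follows that the distribution

$$f''+i(\Lambda f)'=-2\sum_{k\ge1}k^2c_k(f)e^{ikx}$$

vanishes on $U$. Its convolution with a narrow smooth bump is a smooth function that has only positive frequencies and vanishes on an arc. By the uniqueness theorem, this function is zero. Letting the bump shrink gives $c_k(f)=0$ for all $k\ge1$. So $f$ is uniform, a contradiction. □

### 6.2. Appendix-B

The next lemma makes a new bandwidth exactly unbiased on a large set, while the previous bandwidth stays unbiased there up to a doubly exponentially small error.

**Lemma 2** *(Passing to a smaller bandwidth)*

*Let $g$ be real and smooth on $\mathbb T$, and let $y>0$. Suppose $P_yg=g$ near a compact set $S$, which may be empty. There is $c>0$ with the following property. Given $\varepsilon,\eta\in(0,1]$, for every sufficiently small $h$ there are a real smooth $\tilde g$ with $\int\tilde g=\int g$, and a compact $\tilde S$ with $|\mathbb T\setminus\tilde S|\le\eta$, such that*

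$$\|\tilde g-g\|\le\varepsilon,\qquad P_h\tilde g=\tilde g\ \text{ near }\tilde S,\qquad |P_y\tilde g-P_h\tilde g|\le\exp(-e^{c/h})\ \text{ on }S .$$

PROOF. Let $\zeta$ be the probability density on $\mathbb R$ proportional to $\exp(-\cosh(t/2))$, and let $\chi$ be its characteristic function. Moving the contour to $\mathrm{Im}\,t=\pm2$ gives $|\chi(s)|\le Ce^{-2|s|}$.

The function $d=g-P_yg$ vanishes within some distance $a>0$ of $S$. Put $D(x)=\int d(x-ht)\zeta(t)\,dt$ and $c=a/4$. For small $h$,

$$|D|\le\|d\|\int_{|t|\ge a/h}\zeta(t)\,dt\le\tfrac12\exp(-e^{c/h})\quad\text{on }S.\tag{5}$$

Define $v$ by $c_0(v)=c_0(g)$ and

$$c_k(v)=c_k(g)\,\frac{\chi(hk)(1-e^{-y|k|})}{e^{-h|k|}-e^{-y|k|}},\qquad k\ne0 .$$

For $h\le y/2$ the denominator is at least $e^{-h|k|}(1-e^{-y/2})$. The fraction is therefore bounded uniformly in $h$ and $k$, and it tends to one for each $k$ as $h\to0$. So $v$ is real and smooth, $\|v-g\|\to0$, and

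$$P_hv-P_yv=D.\tag{6}$$

The function $q=v-P_hv$ has mean zero, and $\|q\|\le2\|v-g\|+\|g-P_hg\|\to0$.

Take a smooth real $B$ on $\mathbb T$ with mean one and support in $[-\eta/4,\eta/4]$. Fix any $h\le y/2$ so small that (5) holds and

$$\|v-g\|+\|B-1\|\,\|q\|\le\varepsilon/2 .$$

For an integer $N$, let $m_N$ be the mean of $B(Nx)q(x)$, and put

$$R_N(x)=B(Nx)\{q(x)-m_N\}-q(x).$$

This function has mean zero. As $N\to\infty$, $B(Nx)$ tends weakly to one. Hence $m_N\to0$, every Fourier coefficient of $R_N$ tends to zero, and $\|R_N\|\le\|B-1\|\|q\|+o(1)$.

Let $w_N$ have mean zero and coefficients $c_k(R_N)/(1-e^{-h|k|})$ for $k\ne0$. It is real and smooth, and $w_N=R_N+P_hw_N$. By dominated convergence in the Fourier series, $\|P_hw_N\|\to0$ and $\|P_yw_N\|\to0$.

Set $\tilde g=v+w_N$ with $N$ large. Then $\|\tilde g-g\|\le\varepsilon$, and the bound on $S$ follows from (5) and (6). Finally,

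$$\tilde g-P_h\tilde g=q+R_N=B(Nx)\{q(x)-m_N\}$$

vanishes near $\tilde S=\{x:\operatorname{dist}(Nx,2\pi\mathbb Z)\ge\eta/2\}$. □

**Lemma 3** *(VM error at such a density)*

*Let $g$ be a smooth, positive, non-uniform density with $P_yg=g$ near a compact set $S$. Put $t_n=n^{-4/5}/\log n$. For samples from $g$ and concentration $\kappa$,*

$$\sup_{\kappa>0}\big|\{\theta\in S:\mathrm{MSE}_{\rm VM}(\theta)\le4t_n\}\big|\to0,\qquad n\to\infty .$$

PROOF. We may assume $|S|>0$. By compactness and dominated convergence, it suffices to show that $\mathrm{MSE}_{\rm VM}/t_n\to\infty$ almost everywhere on $S$ along any subsequence on which $\kappa\to\kappa_*\in[0,\infty]$.

Suppose $\kappa_*=\infty$. The bias is $\{g''(\theta)+o(1)\}/(2\kappa)$. On $S$ we have $g''=(P_yg)''$, and the latter is a nonzero real analytic function. By (1), for almost every $\theta\in S$ the MSE is eventually at least $c(\theta)(\kappa^{-2}+\kappa^{1/2}/n)\ge c(\theta)n^{-4/5}$.

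Suppose $\kappa_*<\infty$. On $S$ the bias tends to the real analytic function $K_{\kappa_*}g-P_yg$, so we need only show that this function is not identically zero. The Fourier coefficients of $K_{\kappa_*}$ decay faster than any exponential. Thus $K_{\kappa_*}g=P_yg$ would make $g$ a trigonometric polynomial. The identity $P_yg=g$ would then extend to all of $\mathbb T$, and $g$ would be uniform. □

PROOF OF THEOREMS 2 AND 5(i). Take a dense sequence $p_1,p_2,\dots$ of smooth, positive, non-uniform densities, each repeated infinitely often. Put

$$\varepsilon_m=\min\{1/m,\ \tfrac13\min p_m,\ \tfrac12\|p_m-1/(2\pi)\|\}.$$

At stage $j$ we have an integer $n_j$ and a bandwidth $y_j$. For each $m\le j$ we also have a smooth density $g_{m,j}$ and a compact set $S_{m,j}$, with $P_{y_j}g_{m,j}=g_{m,j}$ near $S_{m,j}$. We start with $n_1=y_1=1$, and we always set $g_{j,j}=p_j$ and $S_{j,j}=\emptyset$.

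To pass to stage $j+1$, first choose an integer $\nu_j>\max(n_j,\nu_{j-1})$, where $\nu_0=2$, such that the supremum in Lemma 3 is at most $2^{-j}$ at $n=\nu_j$ for each of the $j$ pairs $(g_{m,j},S_{m,j})$. Let $\lambda_j$ be the smallest of the constants $c$ that Lemma 2 gives for these pairs. Apply that lemma to each pair with

$$\varepsilon=\varepsilon_m2^{-j}/\nu_j,\qquad\eta=2^{-j},\qquad h=y_{j+1}:=\lambda_j/\log\log n_{j+1},$$

and call the results $g_{m,j+1}$ and $S_{m,j+1}$. The hypothesis on $a_n$ lets us choose $n_{j+1}>n_j$ so that the lemma applies and

$$y_{j+1}\le y_j/2,\qquad n_{j+1}y_{j+1}\ge j+1,\qquad a_{n_{j+1}}y_{j+1}\ge j+1 .\tag{7}$$

All $g_{m,j}$ lie within $\varepsilon_m$ of $p_m$, so they are positive and non-uniform. They converge uniformly to a density $f_m$ with

$$\|f_m-p_m\|\le\varepsilon_m,\qquad\|f_m-g_{m,j}\|\le1/\nu_j\le1/n_j .\tag{8}$$

Let $\mathcal D=\{f_1,f_2,\dots\}$, and put $h_n=y_j$ for $n_j\le n<n_{j+1}$.

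Fix $m$. By the Borel–Cantelli lemma, almost every $\theta$ lies in $S_{m,j}$ for all large $j$. On $S_{m,j}\cap S_{m,j+1}$,

$$|P_{y_j}g_{m,j+1}-g_{m,j+1}|=|P_{y_j}g_{m,j+1}-P_{y_{j+1}}g_{m,j+1}|\le\exp(-e^{\lambda_j/y_{j+1}})=1/n_{j+1}.$$

By (8), the bias for $f_m$ therefore satisfies $|b_{h_n}(\theta)|\le3/n$ for all large $n$. By (7), $nh_n\to\infty$ and $1/h_n=o(a_n)$. Proposition 1 now gives Theorem 2.

For Theorem 5(i), note that $f_m\ge g_{m,j}/2$. Since a variance is the minimum of mean squared deviations, the VM variance under $f_m$ is at least half of that under $g_{m,j}$. By (8), the two biases differ by at most $2/\nu_j$. So for every $\kappa$,

$$\mathrm{MSE}_{\rm VM}(\theta;f_m)\ge\tfrac12\mathrm{MSE}_{\rm VM}(\theta;g_{m,j})-4\nu_j^{-2}.$$

Take $n=\nu_j$ and $\kappa=\kappa_{\nu_j}$. For large $j$, the right side is at least $t_{\nu_j}$ outside a set of measure at most $3\cdot2^{-j}$. The Borel–Cantelli lemma finishes the proof. □

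### 6.3. Appendix-C

For $\mathrm{Im}\,z>0$ put $F(z)=c_0(f)+2\sum_{k\ge1}c_k(f)e^{ikz}$. Then $\mathrm{Re}\,F(x+iy)=P_yf(x)$.

**Lemma 4** *(From bias to cones)*

*Let $f$ be a density. For almost every $\theta$, the following holds for all $\gamma>\gamma'>0$ and $A>0$. If $b_h(\theta)=O(h^\gamma)$ as $h\to0$, then*

$$F''(\theta+z)=O(|z|^{\gamma'-2}),\qquad z\to0,\quad|\mathrm{Re}\,z|\le A\,\mathrm{Im}\,z .$$

PROOF. It suffices to treat rational $\gamma$. For integers $m\ge1$, consider the closed sets

$$E_{\gamma,m}=\{x:|P_sf(x)-P_tf(x)|\le m\max(s,t)^\gamma\ \text{ for all }0<s,t\le1\}.$$

Discard the null set of points that belong to one of these sets without being a density point of it. A remaining point with $b_h(\theta)=O(h^\gamma)$ is a density point of some $E=E_{\gamma,m}$.

Let $y$ be small and $t\in[y/2,3y/2]$. Apply Lemma 1(b) to $D=P_tf-P_yf$ with $r=y/4$, $M=C/y$ and $\varepsilon=Cy^\gamma$. For each fixed $\delta$, its density condition holds for all $|x-\theta|\le(A+1)y$ once $y$ is small. Choosing $\delta$ with $\gamma(1-\delta)-\delta\ge\gamma'$ gives

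$$|P_tf(x)-P_yf(x)|\le Cy^{\gamma'}\qquad(|x-\theta|\le(A+1)y,\ \ |t-y|\le y/2).$$

Write $R(x,t)=P_tf(x)-P_yf(x)$. The function $\partial_tR=-\mathrm{Im}\,F'(x+it)$ is harmonic. It therefore equals its convolution with a smooth radial bump of integral one and radius $y/4$. Moving the derivatives onto the bump gives $|F''|=|\nabla\partial_tR|\le Cy^{\gamma'-2}$ at $x+iy$ whenever $|x-\theta|\le Ay$. □

PROOF OF THEOREM 3(i). Suppose that, on a set of positive measure, $b_h(\theta)=O(h^\gamma)$ for some $\gamma>2$. By Lemma 4 and the uniqueness theorem, applied in the variable $e^{iz}$, we get $F''\equiv0$. Then $f$ is uniform. Hence, for non-uniform $f$ and almost every $\theta$,

$$b_h(\theta)\ne O(h^\gamma)\quad\text{for every }\gamma>2.\tag{9}$$

The kernel $P_h$ is the periodization of $h/\{\pi(h^2+x^2)\}$, so $|\partial_hP_h|\le P_h/h$. Let $h_n$ be regular with exponent $\alpha$, and let $\theta\in L(f)$. For $h$ between $h_n$ and $h_{n+1}$, it follows that $b_h(\theta)=b_{h_n}(\theta)+O(1/n)$. Thus, for $0<\beta\le1$,

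$$b_{h_n}(\theta)=O(n^{-\beta/2})\quad\Longrightarrow\quad b_h(\theta)=O(h^{\beta/(2\alpha)}).\tag{10}$$

If (2) holds with $\alpha<1/5$, Proposition 1 lets us take $\beta=1-\alpha$, which contradicts (9). If $\mathrm{MSE}_{\rm WC}(\theta)=o(n^{-4/5})$, then (1) forces $\alpha<1/5$, and $\beta=4/5$ contradicts (9). □

### 6.4. Appendix-D

Let $\mathcal A$ consist of the functions $G(z)=\sum_{k\ge1}g_ke^{ikz}$ on $\mathrm{Im}\,z\ge0$ whose coefficients decay faster than every power of $k$. Let $JG\in\mathcal A$ be the primitive of $G$. Every real smooth function of mean zero on $\mathbb T$ is the real part of a member of $\mathcal A$, and also the imaginary part of one. Put $V_\eta=\{x\in\mathbb R:\operatorname{dist}(x,2\pi\mathbb Z)\ge\eta\}$.

**Lemma 5** *(A building block)*

*For $0<\eta\le1$ there is $\Psi\in\mathcal A$, real on $V_\eta$, such that $\Phi=1+\Psi'$ satisfies*

$$|\Phi(x)|\le1/3,\qquad|\Phi(x+iy)|\le C/\eta\qquad(x\in V_\eta,\ y\ge0).$$

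*The constant $C$ is absolute.*

PROOF. For $0<r<1$ define, with principal logarithms,

$$\psi_r(w)=i\{\log(1-w/r)-\log(1-rw)\},\qquad w\notin[r,\infty).$$

For $|w|=1$, $w\ne1$, we have $\mathrm{Im}\,\psi_r=\log(1/r)$. With $w=e^{iz}$,

$$1+\frac{d}{dz}\psi_r(e^{iz})=\frac r{r-w}-\frac{rw}{1-rw}.$$

The modulus of this expression is at most $2r/(1-r)$ on $|w|=1$. It is at most $1/\sin\eta+r/(1-r)$ when $|w|\le1$ and $|\arg w|\ge\eta$.

Take $r=1/20$ and $\psi=2\psi_r-\psi_{r^2}$. Then $\psi(0)=0$, and $\psi(e^{ix})$ is real for $x\notin2\pi\mathbb Z$. Moreover, $1+\frac d{dz}\psi(e^{iz})$ satisfies the two required bounds, with $1/4$ in place of $1/3$.

The compact set $\{|w|\le r^2/2\}\cup\{|w|\le2,\ |\arg w|\ge\eta/4\}$ has connected complement, and $\psi$ is holomorphic near it. By Runge's theorem, $\psi$ is a uniform limit there of polynomials $Q$ with $Q(0)=0$. By Cauchy's estimates, the first two derivatives also converge uniformly on the closed sector $|w|\le1$, $|\arg w|\ge\eta/2$.

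In particular, $\mathrm{Im}\,Q(e^{ix})$ can be made arbitrarily small in $C^2(V_{\eta/2})$. Multiply it by a fixed smooth cutoff that equals one on $V_\eta$ and is supported in $V_{\eta/2}$. Remove the mean of the product with a multiple of a fixed bump supported outside $V_\eta$. The result is arbitrarily small in $C^2(\mathbb T)$. It equals $\mathrm{Im}\,H$ for some $H\in\mathcal A$, and the Cauchy–Schwarz inequality for the coefficients shows that $\sup|H'|$ is arbitrarily small. Take $\Psi(z)=Q(e^{iz})-H(z)$. □

**Lemma 6** *(One correction)*

*Let $G\in\mathcal A$ be real on $S$, a finite and possibly empty union of closed arcs of positive length. Let $\Psi$ and $\Phi$ be as in Lemma 5. There are functions $\tilde G_N\in\mathcal A$, real on $\{x:Nx\in V_\eta\}$, such that as $N\to\infty$,*

$$\tilde G_N'(z)=G'(z)\Phi(Nz)+O(1/N)\quad\text{uniformly for }\mathrm{Re}\,z\in S,\ \mathrm{Im}\,z\ge0.\tag{11}$$

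*Moreover, $J\tilde G_N\to JG$ in the Hölder space $C^\sigma(\mathbb T)$ for every $0<\sigma<1$.*

PROOF. Truncate $G$ to frequencies at most $N/2$. Write the truncation as $A+iB$, where $A$ and $B$ are trigonometric polynomials that are real on $\mathbb R$, extended to entire functions. Choose $W\in\mathcal A$ with $\mathrm{Re}\,W=-1$ on $V_\eta$. Put

$$\tilde G_N(z)=A(z)+iB(z)+N^{-1}A'(z)\Psi(Nz)+iB(z)W(Nz).$$

The difference $\tilde G_N-G$ has only frequencies at least $N/2$, and the absolute sum of its coefficients is bounded in $N$. So $\tilde G_N\in\mathcal A$, and $J\tilde G_N-JG$ has $C^\sigma$ norm $O(N^{\sigma-1})$. If $Nx\in V_\eta$, then $\mathrm{Im}\,\tilde G_N(x)=B(x)-B(x)=0$.

Differentiation gives

$$\tilde G_N'=(A+iB)'+A'\,\Psi'(Nz)+N^{-1}A''\,\Psi(Nz)+iB'\,W(Nz)+iNB\,W'(Nz).$$

Let $z=x+iy$ with $x\in S$. The first term is $G'(z)+O(N^{-2})$. The four factors evaluated at $Nz$ are $O(e^{-Ny})$. Each fixed derivative of $A$ and $B$ is $O(e^{Ny/2})$, uniformly in $N$.

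Since $\mathrm{Im}\,G$ and its derivative vanish on $S$, the quantities $B(x)$, $B'(x)$ and $A'(x)-G'(x)$ are $O(N^{-2})$. Taylor's formula gives

$$|B(z)|\le C(N^{-2}+y^2)e^{Ny/2},\qquad|B'(z)|+|A'(z)-G'(z)|\le C(N^{-2}+y)e^{Ny/2}.$$

Together with $y^me^{-Ny/2}=O(N^{-m})$, these bounds prove (11). □

PROOF OF THEOREM 3(ii). Let $p$ be a smooth, positive, non-uniform density, and let $\varepsilon>0$. Write $p=1/(2\pi)+\mathrm{Re}\,JG_1$ with $G_1\in\mathcal A$. Let $\Phi_j$ be given by Lemma 5 with $\eta_j=j^{-2}$. Put $S_0=\emptyset$ and $y_1=1$.

Suppose $G_j$ is real on $S_{j-1}$ and $y_j$ has been chosen. Lemma 6 with a large $N_j$ gives $G_{j+1}\in\mathcal A$, real on $S_j=\{x:N_jx\in V_{\eta_j}\}$, such that

$$|G_{j+1}'(z)|\le|G_j'(z)|\,|\Phi_j(N_jz)|+4^{-j}\qquad(\mathrm{Re}\,z\in S_{j-1}).\tag{12}$$

We take $N_j$ so large that $JG_{j+1}-JG_j$ has $C^{j/(j+1)}$ norm at most $\varepsilon2^{-j}$, and that $|\Phi_j(N_jz)|\le1+2^{-j}$ for $\mathrm{Im}\,z\ge y_j$. We then choose $0<y_{j+1}\le y_j/2$ so that $|\Phi_j(N_jz)|\le1/2$ for $\mathrm{Re}\,z\in S_j$ and $0\le\mathrm{Im}\,z\le y_{j+1}$.

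The functions $f_j=1/(2\pi)+\mathrm{Re}\,JG_j$ converge in every $C^\sigma$ with $\sigma<1$. The limit $f$ has integral one and satisfies $\|f-p\|\le\varepsilon$. For small $\varepsilon$ it is a positive non-uniform density.

Since $|\mathbb T\setminus S_j|=2j^{-2}$, for almost every $\theta$ there is $j_0\ge3$ with $\theta\in S_j$ for all $j\ge j_0-1$. Fix such a point. Let $z=\theta+iy$ with $y_{l+1}<y\le y_l$ and $l>j_0$. The factor $|\Phi_j(N_jz)|$ in (12) is at most $1/2$ for $j_0\le j<l$, at most $Cl^2$ for $j=l$, and at most $1+2^{-j}$ for $j>l$. Iterating (12) gives

$$|G_j'(\theta+iy)|\le C_\theta\,s^22^{-s},\qquad s=\min(j,l),\quad j\ge j_0 .$$

As $s^22^{-s}$ decreases for $s\ge3$, we have $|G_j'(\theta+iy)|\le C_\theta l^22^{-l}$ whenever $j\ge l$ and $0<y\le y_l$. Also $G_j(\theta)$ is real. Hence, for $h\le y_l$ and $j\ge l$,

$$|P_hf_j(\theta)-f_j(\theta)|=\Big|\int_0^h\mathrm{Im}\,G_j(\theta+iy)\,dy\Big|\le C_\theta\,l^22^{-l}h^2 .$$

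Letting $j\to\infty$ and then $l\to\infty$ gives $b_h(\theta)=o(h^2)$. The remaining claims follow from Proposition 1. □

### 6.5. Appendix-E

PROOF OF THEOREM 4. Suppose $\mathrm{MSE}_{\rm VM}=o(n^{-1}\sqrt{\log n})$ on a subset of $L(f)$ of positive measure. Then $\kappa_n=o(\log n)$ by (1). Put $\mu_j=\kappa_{2^j}$, so that $\mu_j=o(j)$. There is a closed set $E$ with $|E|>0$ on which $|K_{\mu_j}f-f|\le2^{-j/3}$ for all large $j$.

The entire function $D_j=K_{\mu_j}f-K_{\mu_{j+1}}f$ is bounded by $e^{o(j)}$ on $|\mathrm{Im}\,z|\le1$. Apply Lemma 1(a) at a density point of $E$, with a small fixed $r$. The exponent $\omega$ is bounded below over a whole period, so $\|D_j\|\le e^{-cj}$ for large $j$. Summation gives $\int|K_{\mu_j}f-f|\le Ce^{-cj}$.

Now choose $k\ne0$ with $c_k(f)\ne0$. The $k$th coefficient of $f-K_{\mu_j}f$ is

$$c_k(f)\{1-I_k(\mu_j)/I_0(\mu_j)\}\sim c_k(f)\,k^2/(2\mu_j).$$

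This is not exponentially small in $j$, a contradiction.

For the second claim, let $\theta$ be at distance at least $a>0$ from the complement of the arc. The bias is then $O(\kappa^{1/2}e^{-\kappa(1-\cos a)})$. Take $\kappa_n=\log n/(1-\cos a)$ and use (1). □

PROOF OF THEOREM 5(ii). By (1), the two variances have the same order, which is $O(n^{-\beta})$. In particular $\beta<1$. It remains to bound the VM bias, and we may assume that $f$ is non-uniform.

Let $\theta\in L(f)$ satisfy (9) and the conclusion of Lemma 4. By (10), $b_h(\theta)=O(h^\gamma)$ with $\gamma=\beta/(2\alpha)$, and $\gamma\le2$ by (9). Take any $\gamma'\in(0,\gamma)$ with $\gamma'\ne1$. Integrating the bound of Lemma 4 twice gives

$$F(\theta+z)=d_0+d_1z+O(|z|^{\gamma'}),\qquad\mathrm{Re}\,d_0=f(\theta),\tag{13}$$

on bounded parts of the cone $|\mathrm{Re}\,z|\le2\,\mathrm{Im}\,z$.

Let $\Gamma$ be the path $z=t+i|t|/2$, $-\pi\le t\le\pi$. For $s>0$, Cauchy's theorem and periodicity give

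$$\int_{-\pi}^\pi K_\kappa(t)F(\theta+t+is)\,dt=\int_\Gamma K_\kappa(z)F(\theta+z+is)\,dz .$$

Take real parts and let $s\to0$, using (13) for dominated convergence on the right. This yields

$$K_\kappa f(\theta)=\mathrm{Re}\int_\Gamma K_\kappa(z)F(\theta+z)\,dz .$$

Moving the path back to the real axis shows that $\int_\Gamma K_\kappa\,dz=1$. It also shows that $\int_\Gamma zK_\kappa\,dz=O(e^{-\kappa})$, because $K_\kappa$ is even and $|K_\kappa|\le e^{-\kappa}$ on $\mathrm{Re}\,z=\pm\pi$.

Finally, $\cos t\cosh(t/2)\le1-ct^2$ on $[-\pi,\pi]$, so $|K_\kappa(z)|\le C\kappa^{1/2}e^{-c\kappa t^2}$ on $\Gamma$ for $\kappa\ge1$. Substituting (13) gives $K_\kappa f(\theta)-f(\theta)=O(\kappa^{-\gamma'/2})$. For $\kappa_n=h_n^{-2}$ the squared bias is $O(n^{-2\alpha\gamma'})$, and $2\alpha\gamma'$ can be taken arbitrarily close to $\beta$. □
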